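# On diagonal subdifferential operators of bifunctions with a nonvanishing diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a closed convex subset of a Banach space $X$. Let $f:C\times C\to\mathbb R$ be concave and upper semicontinuous in the first argument, and convex and lower semicontinuous in the second. Iusem and Svaiter proved that the diagonal subdifferential of $f$ is maximal monotone if the diagonal $d(x)=f(x,x)$ is zero and either $X$ is reflexive or $C$ satisfies a constraint qualification. We determine which locally Lipschitz diagonals can replace the zero function in this theorem. It remains valid for $d$, on $C$ and on all its closed convex subsets, if and only if along every segment $d''$ is a measure whose negative part is carried by a $\sigma$-porous set. Piecewise affine functions and finite minima of continuous convex functions qualify. The negative part of $d''$ may be the Cantor measure, but not an arbitrary singular measure. For locally Lipschitz diagonals in $\mathbb R^n$, we also show that it suffices that the Hessian be a measure which is positive semidefinite outside a $\sigma$-porous set. On a single fixed domain, the porosity condition is necessary for $C=\mathbb R$, but not for $C=\mathbb R^n$ with $n\ge2$.

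**Key words:** Equilibrium problem, diagonal subdifferential, maximal monotone operator, saddle function, $\sigma$-porous set.

**Mathematics Subject Classification (2020):** 47H05, 49J35, 26B25, 28A05.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, with dual $X^*$. Take a bifunction $f:C\times C\to\mathbb R$, concave and upper semicontinuous in the first variable, convex and lower semicontinuous in the second. We call $d(x)=f(x,x)$ the *diagonal* of $f$. The *diagonal subdifferential operators* $R_f,S_f:X\to\mathcal P(X^*)$ have empty values outside $C$, and for $x\in C$ they are given by

$$R_f(x)=\{u\in X^*: d(x)-f(y,x)\ge\langle u,y-x\rangle\ \ \forall y\in C\},\tag{1}$$

$$S_f(x)=\{u\in X^*: f(x,y)-d(x)\ge\langle u,y-x\rangle\ \ \forall y\in C\}.\tag{2}$$

The zeroes of $S_f$ are the points $\hat x\in C$ such that

$$f(\hat x,\hat x)\le f(\hat x,y)\quad\forall y\in C.\tag{3}$$

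For $d=0$ this is the equilibrium problem of [4]. Nonzero diagonals arise just as naturally. The Nash equilibria of a game with costs $c_i$ are the solutions of (3) for $f(x,y)=\sum_i c_i(y_i,x_{-i})$, and then $d$ is the total cost. Subtracting $d(x)$ from $f(x,y)$ does not change $S_f$, but it may destroy concavity in $x$.

The theory of monotone operators applies to (3) when $S_f$ is maximal monotone. Recall that an operator $T$, with graph $G(T)$, is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $(x,u),(y,v)\in G(T)$, and *maximal monotone* if in addition it has no proper monotone extension.

For $d=0$, maximal monotonicity of $R_f$ and $S_f$ was proved by Iusem [9] when $X$ is reflexive and $C=X$. Iusem and Svaiter (Theorem 3 in [10]) obtained it when either $X$ is reflexive or $C$ satisfies the constraint qualification

**CQ)** $\bigcup_{\lambda>0}\lambda(C-x^0)$ is a closed subspace of $X$ for some $x^0\in C$.

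The case of (CQ) is also due to Boţ and Grad [5]. The result for $S_f$ extends at once to convex lower semicontinuous diagonals, because then $f(x,y)-d(x)$ is still concave in $x$. For smooth games, convexity of the total cost appears in Goodman's monotonicity criterion [8]; see [15] for further sufficient conditions. Krauss [12] studied the intersection $R_f\cap S_f$, and showed that it is maximal monotone exactly when $f$ is skew-symmetric in a relaxed sense.

We consider the following question, which we have not found in the literature: *for which functions $d$ can the hypothesis $f(x,x)=0$ be replaced by $f(x,x)=d(x)$?*

The smooth case suggests that nothing lies beyond convexity. If $f$ is a $C^2$ function on $\mathbb R^2$, then

$$2S_f'(x)=d''(x)+\partial_{22}f(x,x)-\partial_{11}f(x,x).\tag{4}$$

The last two terms make a nonnegative contribution, but it can vanish, as it does for $f(x,y)=-xy$. We will see that nonsmooth diagonals behave differently. If the negative curvature of $d$ is concentrated enough, then *every* concave-convex function with diagonal $d$ compensates for it. The exact degree of concentration needed is expressed by porosity, which we describe next.

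A set $P\subset\mathbb R^n$ is *porous* if for each $x\in P$ there is $\alpha>0$ such that, for arbitrarily small $r>0$, the ball $B(x,r)$ contains an open ball of radius $\alpha r$ disjoint from $P$. By a *$\sigma$-porous* set we mean a countable union of porous Borel sets. These notions do not depend on the norm. Countable sets and the ternary Cantor set are $\sigma$-porous, and $\sigma$-porous sets are Lebesgue null and of first category; see the survey [16].

**Definition 1.** A continuous function $d$ on an open convex set $U\subset\mathbb R^n$ is *convex modulo porosity* if its distributional Hessian $D^2d$ is a matrix-valued Radon measure on $U$ whose restriction to the complement of some $\sigma$-porous set is positive semidefinite.

For $n=1$ this says that $d$ is a difference of convex functions and that the negative part of $d''$ is carried by a $\sigma$-porous set.

Our main result is Theorem 5. For a locally Lipschitz diagonal $d$, it states that the conclusion of Iusem and Svaiter about $S_f$ holds, on $C$ and on all its closed convex subsets, if and only if $d$ is convex modulo porosity on every segment. As in [10], maximality is asserted under reflexivity or (CQ). The corresponding statement for $R_f$ is obtained by changing the sign of $d$.

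The proofs in [5] and [10] use a convex function on $X\times X^*$ which, together with its conjugate, majorizes the duality coupling. Those inequalities come from the vanishing of $d$, so we need other arguments. Section 2 separates maximality from monotonicity. Section 3 shows that a failure of monotonicity produces a measure with a doubling property, which is incompatible with porosity. Section 4 reverses the process, and builds a nonmonotone $S_f$ from any measure on an interval which is not carried by a $\sigma$-porous set.

## 2 Maximality of the diagonal subdifferential operators for a nonvanishing diagonal

We will use the following assumptions on $f$ and on its diagonal $d$.

**A1)** For each $y\in C$, the function $f(\cdot,y)$ is concave and upper semicontinuous.

**A2)** For each $x\in C$, the function $f(x,\cdot)$ is convex and lower semicontinuous.

**B1)** Each point of $C$ has a neighborhood in $C$ on which $d$ is Lipschitz.

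Put $\hat f(x,y)=-f(y,x)$ and $g=\frac12(f+\hat f)$. Both bifunctions inherit (A1) and (A2) from $f$. The diagonal of $\hat f$ is $-d$ and $S_{\hat f}=R_f$, so it suffices to study $S_f$. Since $g(x,y)=-g(y,x)$, the diagonal of $g$ is zero and $S_g$ is monotone.

For $x,y\in C$ write $x_t=x+t(y-x)$, and define

$$a(x,y)=\lim_{t\downarrow0}\frac{f(x,x_t)-d(x)}t,\qquad b(x,y)=\lim_{t\downarrow0}\frac{d(x)-f(x_t,x)}t .$$

Both quotients are nondecreasing in $t$, so the limits exist in $[-\infty,+\infty)$. Moreover, $u\in S_f(x)$ if and only if $\langle u,y-x\rangle\le a(x,y)$ for all $y\in C$.

At interior points of a finite dimensional domain, item (ii) below is contained in Theorem 35.6 of [14]. We need it also at boundary points.

**Proposition 1.** *Assume (A1) and (A2), and take $x,y\in C$.*

*i) $\lim_{t\downarrow0}d(x_t)=d(x)$.*

*ii) If (B1) holds, then either $a(x,y)=b(x,y)=-\infty$, or both are finite and the directional derivative $d'(x;y-x)$ exists and equals $a(x,y)-b(x,y)$.*

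*iii) If (B1) holds, $u\in S_f(x)$ and $v\in S_f(y)$, then*

$$\langle v-u,y-x\rangle\ge d(y)-d(x)-d'(x;y-x).\tag{5}$$

*Proof.* For $0<t<\varepsilon\le1$, concavity in the first argument and convexity in the second give

$$\Big(1-\frac t\varepsilon\Big)f(x,x_t)+\frac t\varepsilon f(x_\varepsilon,x_t)\le d(x_t)\le\Big(1-\frac t\varepsilon\Big)f(x_t,x)+\frac t\varepsilon f(x_t,x_\varepsilon).\tag{6}$$

i) Let $t\downarrow0$ in (6) and use the semicontinuity assumptions.

ii) Write $a,b$ for $a(x,y),b(x,y)$, and put $q(t)=(d(x_t)-d(x))/t$. By (B1), $q$ is bounded near $0$. Subtract $d(x)$ in (6), divide by $t$, and let first $t\downarrow0$ and then $\varepsilon\downarrow0$. If $a$ is finite, the left inequality gives $\liminf q(t)\ge a-b$, so $b$ is finite. If $b$ is finite, the right inequality gives $\limsup q(t)\le a-b$, so $a$ is finite. The statement follows.

iii) We have $a\ge\langle u,y-x\rangle$, so the second alternative of (ii) holds, and

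$$d(x)-f(y,x)\ge b=a-d'(x;y-x)\ge\langle u,y-x\rangle-d'(x;y-x).$$

Adding the inequality $f(y,x)-d(y)\ge\langle v,x-y\rangle$, we get (5). □

The next theorem reduces our problem to one about monotonicity alone.

**Theorem 1.** *Assume (A1) and (A2). Suppose that either (CQ) holds, or $X$ is reflexive and (B1) holds. If $S_f$ is monotone, then it is maximal monotone.*

*Proof.* Let $(z,z^*)$ satisfy $\langle u-z^*,x-z\rangle\ge0$ for all $(x,u)\in G(S_f)$. We must show that $z^*\in S_f(z)$. Replacing $f(x,y)$ by $f(x,y)-\langle z^*,y-x\rangle$, which has the same diagonal, we may take $z^*=0$. Thus

$$\langle u,x-z\rangle\ge0\quad\forall(x,u)\in G(S_f).\tag{7}$$

*The case of (CQ).* Translate so that $x^0=0$, and let $Y$ be the closed subspace in (CQ). By Baire's theorem, $0$ is interior to $C$ relative to $Y$. At any such relatively interior point $x$, the function $f(x,\cdot)$ is continuous on $Y$, so $S_f(x)\ne\emptyset$ by the Hahn–Banach theorem.

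Whether $u$ belongs to $S_f(x)$ depends only on $u|_Y$. Hence (7), at $x=0$, shows that $z$ is annihilated by $Y^\perp$, that is, $z\in Y$. We may therefore assume that $X=Y$ and $0\in\operatorname{int}C$.

Suppose that $z\notin C$, and let $p$ be the last point of $C$ on the segment from $0$ to $z$. Take $x_k\in[0,p)$ converging to $p$, and $u_k\in S_f(x_k)$. By (7), $\langle u_k,x_k\rangle\le0$. So, for all $w\in C$,

$$\langle u_k,w\rangle\le\langle u_k,w-x_k\rangle\le f(x_k,w)-d(x_k).$$

The upper limit of the right hand side is at most $f(p,w)-d(p)$, by (A1) and Proposition 1(i). Since $C$ is absorbing, $\{u_k\}$ is bounded by the uniform boundedness principle, and any weak$^*$ cluster point $u$ belongs to $S_f(p)$.

Let $n^*\ne0$ be a normal to $C$ at the boundary point $p$. Then $\langle n^*,p\rangle>0$, so $\langle n^*,p-z\rangle<0$. As $u+\lambda n^*\in S_f(p)$ for all $\lambda>0$, this contradicts (7). Hence $z\in C$.

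Now take $w\in\operatorname{int}C$, put $z_t=z+t(w-z)$ for $0<t<1$, and choose $u_t\in S_f(z_t)$. By (7), $\langle u_t,w-z\rangle\ge0$, and so $f(z_t,w)\ge d(z_t)$. Letting $t\downarrow0$, we get $f(z,w)\ge d(z)$. For arbitrary $w\in C$ it follows that

$$d(z)\le f(z,(1-t)w)\le(1-t)f(z,w)+tf(z,0).$$

Letting $t\downarrow0$ again, we conclude that $0\in S_f(z)$.

*The reflexive case.* We start with two facts.

(a) Let $\phi:X\to\mathbb R$ be convex and continuous. For $w\in C$ put

$$E_w=\{x\in C: g(w,x)+\phi(x)\le\phi(w)\}.$$

If $E_p$ is bounded for some $p\in C$, then there are $x\in E_p$ and $v\in S_g(x)$ with $-v\in\partial\phi(x)$.

Indeed, the sets $E_w$ are weakly closed and $E_p$ is weakly compact. The function $w\mapsto g(w,x)+\phi(x)-\phi(w)$ is concave and vanishes at $x$. Hence the convex hull of any points $w_1,\dots,w_k\in C$ is contained in $\bigcup_iE_{w_i}$. Under these conditions, Fan's lemma (Lemma 1 in [6]) gives a point $x$ common to all the sets $E_w$. This point minimizes $g(x,\cdot)+\phi$ on $C$, and the sum rule for subdifferentials provides $v$.

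(b) If $d$ is $L$-Lipschitz near $x$ and $v\in S_g(x)$, then there is $u\in S_f(x)$ with $\|u-v\|\le L/2$.

Indeed, for $w\in C$ we have $\langle v,w-x\rangle\le\frac12(a(x,w)+b(x,w))$. By Proposition 1(ii),

$$\langle v,w-x\rangle\le a(x,w)-\tfrac12d'(x;w-x)\le f(x,w)-d(x)+\tfrac L2\|w-x\|,$$

and the sum rule applies again.

Let $p$ be a point of $C$ nearest to $z$. Choose $L,\rho>0$ such that $d$ is $L$-Lipschitz on $C\cap B(p,\rho)$. Since $g(p,\cdot)$ is convex and lower semicontinuous and vanishes at $p$, there is $M\ge0$ with $g(p,x)\ge-1-M\|x-p\|$ on $C$. Take $N>M+1/\rho$ and

$$\phi(x)=N\|x-p\|+(N+L)\|x-z\|.$$

For $x\in E_p$ we have $\|x-z\|\ge\|p-z\|$, hence $(N-M)\|x-p\|\le1$, and so $\|x-p\|<\rho$. Let $x,v,u$ be given by (a) and (b). Then

$$\langle v,x-z\rangle\le\phi(z)-\phi(x)\le-L\|x-z\|.$$

By (7), $0\le\langle u,x-z\rangle\le-\frac L2\|x-z\|$. Therefore $x=z=p\in C$, and $v^0:=v$ belongs to $S_g(z)$.

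Fix $w\in C$, put $z_t=z+t(w-z)$, and take now $\phi=N'\|\cdot-z_t\|$ with $N'=\|v^0\|+L$. Since $g(z,x)\ge-\|v^0\|\,\|x-z\|$, every $x\in E_z$ satisfies

$$L\|x-z\|\le2N't\|w-z\|.$$

For small $t>0$, facts (a) and (b) give points $y_t\to z$ and functionals $v_t$ and $u_t\in S_f(y_t)$ with

$$\|v_t\|\le N',\qquad\langle v_t,y_t-z_t\rangle\le-N'\|y_t-z_t\|,\qquad\|u_t-v_t\|\le L/2 .$$

Thus $\langle u_t,y_t-z_t\rangle\le0$. Together with (7), this yields $\langle u_t,w-z\rangle\ge0$. Consequently

$$f(y_t,w)-d(y_t)\ge\langle u_t,w-y_t\rangle\ge\langle u_t,z-y_t\rangle\to0 .$$

By (A1) and (B1), $f(z,w)\ge d(z)$. Hence $0\in S_f(z)$. □

## 3 Maximal monotonicity of the diagonal subdifferential operators for a diagonal which is convex modulo porosity

We work first in $X=\mathbb R^n$, with $U=\operatorname{int}C\ne\emptyset$. A finite concave-convex function on $U\times U$ is locally Lipschitz (Theorem 35.1 in [14]). Hence, on $U$, the operator $S_f$ is locally bounded, and has a closed graph and nonempty convex values. In particular, (B1) is a restriction only at the boundary of $C$.

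**Proposition 2.** *Let $C\subset\mathbb R^n$ have nonempty interior $U$, and assume (A1), (A2) and (B1). Suppose that, for all $(x,y)$ in a dense subset of $U\times U$, there exist $u\in S_f(x)$ and $v\in S_f(y)$ with $\langle v-u,y-x\rangle\ge0$. Then $S_f$ is monotone.*

*Proof.* By local boundedness and closedness of the graph, the hypothesis holds for all $(x,y)\in U\times U$.

Take $(x,u),(y,v)\in G(S_f)$, and suppose first that $y\in U$. For $0<t<1/2$, the points $x_t=x+t(y-x)$ and $y_t=y+t(x-y)$ lie in $U$. Choose $u_t\in S_f(x_t)$ and $v_t\in S_f(y_t)$ with $\langle v_t-u_t,y-x\rangle\ge0$. By (5),

$$t\langle u_t-u,y-x\rangle\ge d(x_t)-d(x)-t\,d'(x;y-x)=o(t).$$

Likewise $t\langle v-v_t,y-x\rangle\ge o(t)$. Dividing these two inequalities by $t$, adding them to the previous one and letting $t\downarrow0$, we get $\langle v-u,y-x\rangle\ge0$.

In the general case, fix $c\in U$ and $c^*\in S_f(c)$. For $0<t<1$ put $p_t=\frac{1-t}2(x+y)+tc\in U$, and take $w_t\in S_f(p_t)$. By the case already treated,

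$$\tfrac{1-t}2\langle u-w_t,x-p_t\rangle+\tfrac{1-t}2\langle v-w_t,y-p_t\rangle+t\langle c^*-w_t,c-p_t\rangle\ge0 .$$

The terms in $w_t$ cancel. Letting $t\downarrow0$ gives $\langle u-v,x-y\rangle\ge0$. □

We will use the Besicovitch density theorem (see 2.8.18 and 2.9.11 in [7]). If $m$ is a Radon measure and $F$ is a Borel set, then for $m$-almost every $x\in F$ we have $m(B(x,r))>0$ for all $r>0$, and $m(B(x,r)\setminus F)/m(B(x,r))\to0$ as $r\downarrow0$. This holds for the balls of any norm on $\mathbb R^n$. Step 2 below adapts the classical proof that doubling measures vanish on porous sets.

**Theorem 2.** *Let $C\subset\mathbb R^n$ have nonempty interior $U$. If (A1), (A2) and (B1) hold and $d$ is convex modulo porosity on $U$, then $S_f$ is maximal monotone.*

*Proof.* Since (CQ) holds, by Theorem 1 it suffices to prove monotonicity. For $x\in U$ let $s(x)$ be the element of least Euclidean norm in $S_f(x)$. Then $s$ is a locally bounded Borel map. Let $\Sigma$ be the symmetric part of its distributional derivative. We will show that $\Sigma$ is positive semidefinite.

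*Step 1. Two inequalities between $\Sigma$ and $D^2d$.* A subscript $\varepsilon$ will denote convolution with a standard mollifier. It is defined on the convex set $U_\varepsilon$ of points whose distance to $\mathbb R^n\setminus U$ exceeds $\varepsilon$.

Apply (5) with $y=x+he$, where $h>0$ and $e\in\mathbb R^n$ are fixed. Since $d'(x;he)=h\langle\nabla d(x),e\rangle$ for almost every $x$, convolution shows that (5) holds for $s_\varepsilon$ and $d_\varepsilon$. By Taylor's formula, this reads

$$\int_0^h\langle\Sigma_\varepsilon(x+te)e,e\rangle\,dt\ge\int_0^h\Big(1-\frac th\Big)\langle D^2d_\varepsilon(x+te)e,e\rangle\,dt\tag{8}$$

whenever $x,x+he\in U_\varepsilon$.

Dividing by $h$ and letting $h\downarrow0$, we get $\Sigma_\varepsilon\ge\frac12D^2d_\varepsilon$. Thus $\Sigma-\frac12D^2d$ is a positive semidefinite distribution, and so $\Sigma$ is a Radon measure. Let $m=|\Sigma|+|D^2d|$, and write $\Sigma=\Lambda m$ and $D^2d=Hm$, where $\Lambda$ and $H$ are bounded Borel fields of symmetric matrices. We have shown that

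$$\Lambda\ge\tfrac12H\quad m\text{-almost everywhere}.\tag{9}$$

Given a basis $e_1,\dots,e_n$, a *box* will be an open parallelepiped with edges parallel to these vectors and closure contained in $U$. Choose a face of a box $Q$. Let $e_i$ be the basis vector transversal to it, and let $\theta$ be the affine function equal to $0$ on this face and to $1$ on the opposite one. Then

$$\int_Q\langle\Lambda e_i,e_i\rangle\,dm\ge\int_Q\theta\,\langle He_i,e_i\rangle\,dm .\tag{10}$$

If $m(\partial Q)=0$, this follows by integrating (8), with $e=\pm e_i$, over the face where $\theta=1$, and letting $\varepsilon\downarrow0$. A general box is exhausted by homothetic boxes with $m$-null boundaries, so (10) holds for it by dominated convergence.

*Step 2. $\Lambda$ is positive semidefinite $m$-almost everywhere on every porous Borel set $P\subset U$.* Suppose not. If a quadratic form takes a negative value, then it is negative on an open cone, which contains a basis with rational coordinates. There are countably many such bases. So we can find a basis $e_1,\dots,e_n$, a common bound $M>0$ for the functions $|\langle\Lambda e_i,e_i\rangle|$ and $|\langle He_i,e_i\rangle|$, and $\gamma\in(0,\frac12]$, such that

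$$F=\{x\in P:\langle\Lambda(x)e_i,e_i\rangle\le-2\gamma M\ \text{ for } i=1,\dots,n\}$$

has positive $m$-measure.

Apply the density theorem for the maximum norm of the coordinates in this basis. It gives a point of $F$ such that the open cubes $Q_r$ of radius $r$ centered there satisfy

$$m(Q_r)>0,\qquad\beta_r:=m(Q_r\setminus F)=o(m(Q_r))\quad\text{as } r\downarrow0.\tag{11}$$

Take $r$ small. Let $Q\subset Q_r$ be a box, and let $\theta$ correspond to one of its faces. For $0<\gamma'\le\gamma$, we say that the box $Q'=\{x\in Q:\theta(x)>\gamma'\}$ is obtained from $Q$ by a *cut*. From (10),

$$-2\gamma M\,m(Q\cap F)+M\,m(Q\setminus F)\ge-M\int_Q\theta\,dm\ge-M\big(\gamma\,m(Q)+m(Q')\big).$$

Since $m(Q\setminus F)\le\beta_r$ and $2\gamma\le1$, it follows that

$$m(Q')\ge\gamma\,m(Q)-2\beta_r .\tag{12}$$

By porosity, there is $\alpha\in(0,1)$ such that, for arbitrarily small $r$, the cube $Q_r$ contains an open cube $Q^*$ of radius $\alpha r$ disjoint from $P$. We pass from $Q_r$ to $Q^*$ by successive cuts. Each time we choose a face which is not yet in its final position, and take $\gamma'=\min\{\gamma,\inf_{Q^*}\theta\}$. Such a cut either multiplies the volume by $1-\gamma$ or brings one of the $2n$ faces to its final position. So the number of cuts is at most

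$$k=2n+\Big\lceil\frac{n\log\alpha}{\log(1-\gamma)}\Big\rceil,$$

which does not depend on $r$. Iterating (12), and using $Q^*\cap F=\emptyset$ and $\gamma\le\frac12$, we obtain

$$\beta_r\ge m(Q^*)\ge\gamma^km(Q_r)-4\beta_r .$$

This contradicts (11).

*Step 3. Conclusion.* By hypothesis, $H\ge0$ holds $m$-almost everywhere outside some $\sigma$-porous set. There, $\Lambda\ge0$ by (9). On the $\sigma$-porous set itself, $\Lambda\ge0$ holds $m$-almost everywhere by Step 2. Hence $\Sigma\ge0$, and each $s_\varepsilon$ is monotone on $U_\varepsilon$. Since $s_\varepsilon\to s$ almost everywhere, $s$ is monotone on a subset of $U$ of full Lebesgue measure. Proposition 2 completes the proof. □

We return to an arbitrary Banach space, and introduce the condition which replaces the vanishing of the diagonal.

**B2)** For all $x,y\in C$, the function $t\mapsto d(x+t(y-x))$ is convex modulo porosity on $(0,1)$.

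**Theorem 3.** *Assume (A1), (A2) and (B1).*

*i) If $d$ satisfies (B2), then $S_f$ is monotone.*

*ii) If $-d$ satisfies (B2), then $R_f$ is monotone.*

*In both cases the operator is maximal monotone if $X$ is reflexive or (CQ) holds.*

*Proof.* i) Take $(x,u),(y,v)\in G(S_f)$, and define $\varphi(t,t')=f(x_t,x_{t'})$ on $[0,1]\times[0,1]$. By Theorem 2 with $n=1$, $S_\varphi$ is monotone. By (2), $\langle u,y-x\rangle\in S_\varphi(0)$ and $\langle v,y-x\rangle\in S_\varphi(1)$. Hence $\langle v-u,y-x\rangle\ge0$. Maximality follows from Theorem 1.

ii) Apply (i) to $\hat f$. □

A maximal monotone operator with bounded domain in a reflexive space is onto, and its set of zeroes is closed and convex. This gives the following consequence, in which $d$ is not assumed to be weakly lower semicontinuous.

**Corollary 1.** *If $X$ is reflexive, $C$ is bounded, and (A1), (A2), (B1) and (B2) hold, then the solution set of (3) is nonempty, closed and convex.*

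We give some examples. The functions satisfying (B1) and (B2) form a convex cone, which contains the continuous convex functions on $X$.

If $d$ is continuous and piecewise affine, with finitely many polyhedral pieces, then its second derivative along a segment has finite support. So $R_f$ and $S_f$ are both covered by Theorem 3, whether or not $d$ is convex or concave. The same holds for a function $d$ on $\mathbb R$ such that $-d''$ is the Cantor measure.

The cone also contains $d=\min\{\phi_1,\dots,\phi_k\}$, for continuous convex functions $\phi_i$ on $X$. Indeed, $d=\sum_i\phi_i-\max_j\sum_{i\ne j}\phi_i$ is a difference of convex functions. Along a segment, $(d-\phi_i)'$ vanishes on $\{d=\phi_i\}$ except at countably many points. The nonatomic part of the derivative of a function of bounded variation vanishes on the zero set of that function (Proposition 3.92 in [1]). Hence the nonatomic parts of $d''$ and $\phi_i''$ agree on $\{d=\phi_i\}$, and the negative part of $d''$ is carried by a countable set.

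Assumption (B1) cannot be removed from Theorems 2 and 3. Let $\psi$ be the convex function on $(0,1]$ which satisfies $\psi(2^{-k})=k+1$ for integers $k\ge0$ and is affine between these points. On $C=[0,1]$ define

$$f(x,y)=\inf_{0<c\le1}\big\{x\psi(c)+\max\{c-y,0\}\big\}.$$

This function is an infimum of affine functions of $x$, and is convex and Lipschitz in $y$. So (A1) and (A2) hold. For $x,y\in(2^{-k-1},2^{-k})$ the infimum is attained at $c=2^{-k}$, and

$$f(x,y)=(k+1)x+2^{-k}-y .$$

Hence $d$ is locally piecewise affine on $(0,1)$, so that (B2) holds, and $S_f(x)=\{-1\}$ at these points. On the other hand $f(0,\cdot)=0$, so $0\in S_f(0)$. Thus $S_f$ is not monotone. Here $d(x)$ is of order $x\log(1/x)$ near $0$.

## 4 Necessity of the porosity assumption for monotonicity of the diagonal subdifferential operators

We begin with a property of measures which are not carried by $\sigma$-porous sets. The relation between porosity of measures and $\sigma$-porosity of sets was developed by Mera, Morán, Preiss and Zajíček [13]. We give a direct proof of the form that we need. The *halves* of an interval $[p,q]$ will be the open intervals $(p,\frac{p+q}2)$ and $(\frac{p+q}2,q)$.

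**Proposition 3.** *Let $\nu$ be a nonnegative Radon measure on an open interval $J$, not carried by any $\sigma$-porous set. Then there exist an integer $k\ge1$ and a Borel set $E\subset J$ with $\nu(E)>0$ such that*

$$\nu(I')\ge2^{-k}\nu(I)\tag{13}$$

*for both halves $I'$ of every nondegenerate compact interval $I\subset J$ which meets $E$ and has length less than $1/k$.*

*Proof.* Let $\mathcal I_k$ be the family of nondegenerate compact intervals $I\subset J$, of length less than $1/k$, which have a half violating (13). Let $V_k$ be their union. A union of nondegenerate intervals is the union of countably many of them, so $V_k$ is Borel. If $\nu(J\setminus V_k)>0$ for some $k$, we take $E=J\setminus V_k$.

Suppose instead that $\nu(J\setminus V_k)=0$ for all $k$. Fix a compact set $L\subset J$ and a compact neighborhood $L'\subset J$ of $L$. For large $k$, the members of $\mathcal I_k$ which meet $L$ lie in $L'$. Choose finitely many of them whose union $W_k$ satisfies $\nu(L\setminus W_k)\le2^{-k}$. After discarding redundant intervals, no point belongs to more than two.

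In each chosen interval select a half violating (13), and let $O_k$ be the union of these halves. Then $\nu(O_k)\le2^{1-k}\nu(L')$. For large $j$ consider the compact set

$$P_j=\bigcap_{k\ge j}(W_k\setminus O_k).$$

Each of its points lies in arbitrarily short intervals which have a half disjoint from $P_j$. So $P_j$ is porous. Moreover,

$$\nu(L\setminus P_j)\le\sum_{k\ge j}2^{-k}\big(1+2\nu(L')\big)\to0\quad\text{as } j\to\infty .$$

Exhausting $J$ by countably many sets $L$, we find that $\nu$ is carried by a $\sigma$-porous set, contrary to the hypothesis. □

In the next theorem we use definition (2) on an open interval, where the semicontinuity requirements in (A1) and (A2) are automatic. The convex envelope at the end of the proof is the device used by Krauss [11] to represent monotone operators by saddle functions; see also [3].

**Theorem 4.** *Let $J$ be an open interval, and let $d:J\to\mathbb R$ be the diagonal of some concave-convex function on $J\times J$. The following statements are equivalent.*

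*i) $S_f$ is monotone for every concave-convex $f:J\times J\to\mathbb R$ with diagonal $d$.*

*ii) $d$ is convex modulo porosity on $J$.*

*Proof.* Theorem 2, applied to the compact subintervals of $J$, shows that (ii) implies (i).

Assume (i). We check first that $d''$ is a measure. Take a concave-convex $f$ with diagonal $d$. Let $a(x)$ and $b(x)$ be the right derivatives at $x$ of $f(x,\cdot)$ and $-f(\cdot,x)$. Then $a(x)\in S_f(x)$ and $\frac12(a(x)+b(x))\in S_g(x)$, so $a$ and $a+b$ are nondecreasing. By Proposition 1(ii), the right derivative of the locally Lipschitz function $d$ is

$$d'_+=a-b=2a-(a+b).$$

Hence $\mu=d''$ is a Radon measure. Write its Jordan decomposition as $\mu=\mu^+-\nu$.

Suppose that $\nu$ is not carried by a $\sigma$-porous set. We will construct a bifunction contradicting (i). Take $k$ and $E$ from Proposition 3. Since $\mu^+$ and $\nu$ are mutually singular, there are a compact set $K\subset E$ and points $p,q\in J$ with

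$$\nu(K)>0,\qquad\mu^+(K)=0,\qquad K\subset(p,q),\qquad q-p<1/k .$$

Denoting Dirac masses by $\delta_p$ and $\delta_q$, define

$$\tau=\mu^++\nu(K)(\delta_p+\delta_q)-2^{-k-1}\nu|_K .$$

Note that $\tau(K)<0$.

Let $I=(x,y]$, with $x<y$ in $J$, and let $\theta$ be either of the two affine maps of $[x,y]$ onto $[0,1]$. We claim that

$$\tau(I)\ge\int_I\theta\,d\mu .\tag{14}$$

Since $\mu^+(I)\ge\int_I\theta\,d\mu^+$, it is enough to verify that

$$\int_I\theta\,d\nu+\nu(K)(\delta_p+\delta_q)(I)\ge2^{-k-1}\nu(K\cap I).$$

This is clear if $I\cap K=\emptyset$. If $I$ meets $K$ and has length at least $1/k$, then it contains $p$ or $q$, and the second term suffices. If $I$ meets $K$ and has length less than $1/k$, then the first term suffices by (13), because $\theta\ge\frac12$ on one half of $[x,y]$. The claim is proved.

Choose $s:J\to\mathbb R$ with $s(y)-s(x)=\tau((x,y])$ for $x<y$. Since $\tau(K)<0$, the function $s$ is not nondecreasing. We have

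$$d(x)-d(y)-d'_+(y)(x-y)=\begin{cases}\displaystyle\int_{(x,y]}(t-x)\,d\mu(t)&\text{if }x<y,\\[2mm]\displaystyle\int_{(y,x]}(x-t)\,d\mu(t)&\text{if }y<x.\end{cases}$$

In both cases (14) shows that this quantity is at most $(s(y)-s(x))(y-x)$. Putting $r=s-d'_+$, we can write this as

$$d(x)+s(x)(y-x)\le d(y)+r(y)(y-x)\quad\forall x,y\in J.\tag{15}$$

Define

$$\tilde f(x,y)=\inf\Big\{\sum_j\lambda_j\big[d(y_j)+r(y_j)(y_j-x)\big]\Big\},$$

where the infimum is over all finite convex combinations $y=\sum_j\lambda_jy_j$ of points of $J$. As an infimum of affine functions of $x$, $\tilde f$ is concave in $x$. As a convex envelope, it is convex in $y$. By (15),

$$d(x)+s(x)(y-x)\le\tilde f(x,y)\le d(y)+r(y)(y-x).$$

So $\tilde f$ is finite, its diagonal is $d$, and $s(x)\in S_{\tilde f}(x)$ for all $x\in J$. Hence $S_{\tilde f}$ is not monotone, which contradicts (i). □

We can now answer the question of Section 1. The hypothesis on $d$ below holds, for instance, for every difference $\phi_1-\phi_2$ of continuous convex functions on $X$, which is the diagonal of $\phi_1(y)-\phi_2(x)$.

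**Theorem 5.** *Let $C$ be a nonempty closed convex subset of a Banach space $X$. Let $d:C\to\mathbb R$ be locally Lipschitz, and suppose that it is the diagonal of at least one bifunction on $C\times C$ satisfying (A1) and (A2). The following statements are equivalent.*

*i) $d$ satisfies (B2).*

*ii) For every nonempty closed convex set $C'\subset C$, and every $f:C'\times C'\to\mathbb R$ which satisfies (A1) and (A2) and has diagonal $d|_{C'}$, the operator $S_f$ is monotone.*

*iii) For all $C'$ and $f$ as in (ii), the operator $S_f$ is maximal monotone, provided that $X$ is reflexive or $C'$ satisfies (CQ).*

*The same equivalences hold with $R_f$ in place of $S_f$ and $-d$ in place of $d$ in (i).*

*Proof.* Theorem 3 shows that (i) implies (ii), and Theorem 1 that (ii) implies (iii).

Suppose that (i) fails for the points $x$ and $x+e$ of $C$. Then $e\ne0$. The function $t\mapsto d(x+te)$ is the diagonal of a concave-convex function on $(0,1)\times(0,1)$. By Theorem 4, there are a concave-convex $\varphi$ with this diagonal, numbers $t_1<t_2$ in $(0,1)$, and $s_i\in S_\varphi(t_i)$ with $s_1>s_2$.

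Let $C'=\{x+te:t_1\le t\le t_2\}$, and put $f(x+te,x+t'e)=\varphi(t,t')$. The set $C'$ satisfies (CQ) at its midpoint, and $f$ is as in (ii). Choose $e^*\in X^*$ with $\langle e^*,e\rangle=1$. Then $s_ie^*\in S_f(x+t_ie)$, so $S_f$ is not monotone, and (iii) fails.

The statement on $R_f$ follows by passing to $\hat f$. □

In particular, for such $d$, the theorem of Iusem and Svaiter extends to the maximal monotonicity of *both* operators exactly when, along every segment, $d''$ is a measure carried by a $\sigma$-porous set.

Sets of Lebesgue measure zero cannot replace $\sigma$-porous sets in these results. Beurling and Ahlfors [2] showed that there are nonzero singular measures $\nu$ on $\mathbb R$ which are doubling, that is, which give comparable masses to adjacent intervals of equal length. By the density theorem, such a measure vanishes on porous Borel sets. So if $d''=-\nu$, Theorem 4 yields a bifunction with diagonal $d$ and a nonmonotone $S_f$. Both this $d$ and the one given by the Cantor measure are concave $C^1$ functions with $d''=0$ almost everywhere.

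We discuss next what happens when the domain is fixed, instead of ranging over the subsets $C'$. For $C=\mathbb R$, Theorem 4 gives the complete answer. In higher dimensions the porosity conditions are no longer necessary.

**Proposition 4.** *For $n\ge2$ there is a concave function $d:\mathbb R^n\to\mathbb R$, whose Hessian is negative definite almost everywhere, such that $S_f$ is maximal monotone for every concave-convex $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ with diagonal $d$.*

*Proof.* The union of all lines through two distinct rational points is Lebesgue null. Choose nonempty compact sets $F_k$, disjoint from these lines, whose union has full measure. Let $Z_k$ consist of the origin and the centers of the cubes of a Whitney decomposition of $\mathbb R^n\setminus F_k$. Then $Z_k$ is locally finite in $\mathbb R^n\setminus F_k$, and $\operatorname{dist}(x,Z_k)<\operatorname{dist}(x,F_k)$ for $x\notin F_k$. Put

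$$\phi_k(x)=\sup_{z\in F_k\cup Z_k}\big\{2\langle x,z\rangle-\|z\|^2\big\}=\|x\|^2-\operatorname{dist}(x,F_k\cup Z_k)^2 .$$

This function is convex, and $0\le\phi_k\le\|\cdot\|^2$. It agrees with $\|\cdot\|^2$ on $F_k$, so its Hessian is twice the identity almost everywhere on $F_k$. Near any point outside $F_k$, it is a maximum of finitely many affine functions.

Let $d=-\sum_k2^{-k}\phi_k$. Its Hessian is negative definite almost everywhere. Along a segment with rational endpoints, each $\phi_k$ is piecewise affine, so the second derivative of $d$ is carried by a countable set. Theorem 3, applied to the restriction of $f$ to such a segment, gives the monotonicity inequality for $S_f$ at its endpoints. Proposition 2 and Theorem 1 now apply. □

For this $d$, the bifunction $f(x,y)=d(x)-\langle x,y\rangle$ has diagonal $d-\|\cdot\|^2$ and satisfies $S_f(x)=\{-x\}$. The Hessian measures of the concave functions $d$ and $d-\|\cdot\|^2$ have the same null sets, yet only the first of these diagonals forces monotonicity. Thus, for the single domain $\mathbb R^n$ with $n\ge2$, no criterion which depends only on the sets carrying the Hessian can be both necessary and sufficient. We do not have a characterization in that setting.

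Finally, [10] treats a second set of hypotheses, in which (A1) is replaced by $f(x,y)+f(y,x)\le0$. There, for $C=X\ne\{0\}$, no nonzero diagonal forces $S_f$ to be monotone. Indeed, such a diagonal satisfies $d\le0$. Suppose that $d(z)<0$, and take $e^*\ne0$ in $X^*$ and $\varepsilon>0$ with $\varepsilon^2\le-4d(z)$. Define $s(x)=\langle e^*,x\rangle e^*$ for $x\ne z$, and $s(z)=(\langle e^*,z\rangle+\varepsilon)e^*$. Then $s$ is monotone on $X\setminus\{z\}$, and

$$\min_{y\in X}\langle s(z)-s(y),z-y\rangle=-\varepsilon^2/4 .$$

Hence $f(x,y)=d(x)+\langle s(x),y-x\rangle$ has diagonal $d$ and satisfies (A2) and $f(x,y)+f(y,x)\le0$, while $S_f=s$ is not monotone.
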